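# Bits per Example: Determining What Low-Precision SGD Can Learn with Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch stochastic gradient descent (SGD) with batch size $b$ and gradient precision $\rho$ is no stronger than statistical query (SQ) learning when $b\rho^2\gg\log n$, where $n$ is the input dimension. This barrier is proved for rounding that discards its errors. Many low-precision methods instead use error feedback, which adds each rounding error to the next gradient. In this paper, we determine the learning power of SGD with error feedback. Let $G$ bound the Euclidean norm of a per-example gradient. For $b\rho\gg\log^2 n$, we show that the method is equivalent, up to polynomial overhead, to reading $\Theta(G^2/(b\rho)^2)$ freely chosen bits from each example. It has exactly the power of SQ learning when this ratio is $O(\log n)$, has the full power of PAC learning when the ratio exceeds a constant times $n$, and lies strictly between the two when $\log n\ll G^2/(b\rho)^2\ll n$. In particular, error feedback removes the SQ barrier at every polynomial batch size, even when each transmitted coordinate takes only five values. This last result also holds in polynomial time.

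## 1 Introduction

Most learning systems are trained by running SGD on a differentiable model. A basic theoretical task is to identify the problems that can be learned in this way when the model may be designed freely. There are two natural benchmarks. A PAC learner sees whole examples. An SQ learner [14] sees only approximate expectations and is strictly weaker: for example, it cannot learn parities.

Abbe and Sandon [2] and Abbe *et al.* [1] showed that the position of SGD between these benchmarks depends on the batch size $b$ and the precision $\rho$. If $b\rho<1/8$, SGD can simulate every PAC learner. If $b\rho^2=\omega(\log n)$, polynomial-size SGD can be simulated with statistical queries, whatever the model. The second result transfers SQ lower bounds to large-batch, low-precision training, and later work builds on it [12].

These results concern gradients that are rounded separately at each step. Since the introduction of one-bit SGD [19], however, coarse gradients have commonly been combined with *error feedback*: the rounding residual is stored and added to the next gradient. The effect of this mechanism on convergence rates is well studied. To our knowledge, its effect on learnability has remained open: *Does the SQ barrier survive error feedback?*

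The existing arguments do not decide this question. The PAC simulation of [1] needs a single example to change the rounded gradient visibly. When $b\rho\gg1$, a single example can stay hidden in the residual forever. The SQ simulation replaces each batch gradient by the population gradient. Under error feedback, the discrepancies add up and can exceed the permitted residual after about $b\rho^2$ steps. Adding fresh noise at each step fails for the same reason. This leads to a broader question: *Which quantity determines the learning power of SGD with error feedback?*

We answer both questions. The deciding quantity is the per-example signal-to-noise ratio
$$\lambda=\frac{G^2}{(b\rho)^2},$$
where $G$ bounds the Euclidean norm of a per-example gradient. Our contributions are as follows.

- We give a protocol, SumCode, by which SGD with error feedback simulates any learner that reads $k$ bits from each example. For $b\rho\ge1$, it needs only $\lambda=O(k+\log n)$. Consequently, all of PAC learning can be simulated at every polynomial batch size and precision. A variant with a larger, still polynomial, $G$ preserves polynomial running time.

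- We prove a matching converse. For $b\rho\gg\log^2 n$, every polynomial-size method with error feedback can be simulated by reading $O(\lambda+\log n)$ bits from each example. For smaller $b\rho$, the bound loses one logarithmic factor.

- We deduce both thresholds up to constant factors. The method goes beyond SQ learning once $G\gg b\rho\sqrt{\log n}$, and it reaches PAC learning at $G=\Theta(b\rho\sqrt n)$.

Section 2 discusses earlier work, and Section 3 defines the models. Section 4 presents the protocol and the theorems, and Section 5 concludes. The appendix contains the complete proofs.

## 2 Related Work

Three lines of work bear on our problem.

**Differentiable Learning:** The closest work is that of Abbe *et al.* [1], whose model we adopt. For a method with $T$ steps and $p$ parameters, their Theorem 1c gives an SQ simulation with excess error $\delta$ whenever $b\rho^2>C\log(Tp/\delta)$. Their Theorem 1a gives a PAC simulation whenever $b\rho<1/8$, extending the case $b=1$ of [2]. We borrow from both papers the idea of using parameters as a clock and as memory. Neither paper considers rounding with a stored residual.

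**Error Feedback:** Seide *et al.* [19] introduced error feedback for gradient quantization. Convergence guarantees were proved by Stich *et al.* [21] and Karimireddy *et al.* [13], and for federated averaging on heterogeneous data by Yang *et al.* [23]. See [22] for recent tight rates. The analyses in [13, 21, 23] use the identity that the iterate, corrected by the residual, follows an uncompressed recursion. Our Lemma 1 is this identity. These works study optimization, whereas we study which problems are learnable.

**Learning from Limited Information:** Learners that read few bits per example were studied in [4, 10, 20], where $O(\log n)$ bits are shown to give the power of SQ learning. Our proofs also adapt several known tools.

- *Coding:* Recovering most of a data set from perturbed sums goes back to Dinur and Nissim [7]. Our explicit decoder is the Hadamard decoder of Dwork and Yekhanin [8]. Our random code uses every prefix of the transmission, in the spirit of tree codes [18].
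- *Simulation:* We use the entropy argument known as pinning [16, 17] and channel simulation by rejection sampling [11]. Our coupling is related to balancing walks that preserve or are dominated by a fixed distribution [3, 15]. Similar hybrid arguments appear in lower bounds for noisy gradient descent [2] and pan-privacy [6].

## 3 Learning Model, Problem Formulation, and Preliminaries

### 3.1 Learning Model and Problem Formulation

Examples $z=(x,y)$ are drawn from an unknown distribution $D$ on $\mathcal Z=\{0,1\}^n\times\{0,1\}$. A predictor $h$ has loss $\ell(h,z)=\frac12(h(x)-y)^2$ and risk $\mathcal L_D(h)=\mathbb E_{z\sim D}\,\ell(h,z)$. Final predictors are truncated to $[0,1]$. This never increases their loss and places it in $[0,1/2]$. Every learner may use a random seed with finitely many possible values. The letters $c$ and $C$ denote positive absolute constants.

Let $f_w(x)$ be differentiable in $w\in\mathbb R^p$. Write $\phi_w(z)$ for $\nabla_w\ell(f_w,z)$ with each entry clipped to $[-1,1]$.

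**Definition 1 (EF-SGD).** The seed determines $w_0$, and $e_0=0$. Step $t=1,\dots,T$ draws a fresh batch $z_{t,1},\dots,z_{t,b}$ from $D$ and computes
$$v_t=\frac1b\sum_{i=1}^b\phi_{w_{t-1}}(z_{t,i}),\qquad e_t=e_{t-1}+v_t-g_t,\qquad w_t=w_{t-1}-\gamma g_t .$$
Here $\gamma$ is the step size. The rounded gradient $g_t$ is *valid* if
$$g_t\in\rho\mathbb Z^p\quad\text{and}\quad\|g_t-(v_t+e_{t-1})\|_\infty\le 3\rho/4 .$$
The error of such a method $\mathcal A$ is $\mathrm{err}(\mathcal A,D)=\mathbb E\sup\mathcal L_D(f_{w_T})$. The expectation is over the seed and the batches, and the supremum is over all valid roundings.

Resetting the residual to zero after each step gives the memoryless model of [1]. As in that model, the rounding is worst-case and may depend on the seed and on all batches. Our goal is to describe the problems that EF-SGD can learn with polynomial $T$ and $p$.

### 3.2 Bit-Constrained Learners

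**Definition 2 ($(Q,k)$-Learner).** In each of $Q$ rounds, the learner chooses a map $\psi:\mathcal Z\to\{0,1\}^k$, based on its seed and the earlier answers. It receives $\psi(z)$ for a fresh $z\sim D$. It then outputs a predictor, whose expected risk is the learner's error.

An SQ learner instead chooses functions $\mathcal Z\to[-1,1]$ and receives their means up to a worst-case additive tolerance.

A *learning problem* is a sequence of sets of distributions, indexed by $n$. A family of methods learns it if, for every inverse polynomial target error and all large $n$, some member with polynomial resources attains that error on every distribution in the $n$-th set. We write $\mathsf{SQ}$ and $\mathsf{BIT}[k]$ for the resulting classes. Thus $\mathsf{PAC}=\mathsf{BIT}[k]$ for all $k\ge n+1$. We use two known facts.

**Fact 1** [4, 10, 20]**.** A $(Q,k)$-learner can be simulated, with excess error $\delta$, by an SQ learner whose number of queries and inverse tolerance are $\mathrm{poly}(Q,2^k,1/\delta)$. Conversely, $\mathsf{SQ}\subseteq\mathsf{BIT}[1]$.

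**Fact 2** [5, 14]**.** If an SQ learner attains error $1/20$ on all parities of $m$ uniform bits, then its number of queries or its inverse tolerance is $2^{\Omega(m)}$.

## 4 Running-Sum Coding (SumCode) and the Power of Error Feedback

Section 4.1 describes the protocol, Section 4.2 states the results, and Section 4.3 outlines their proofs.

### 4.1 The SumCode Algorithmic Framework

We describe SumCode through a simple interface, which Lemma 2 converts into a differentiable model. Set $\Delta=6\max\{1,b\rho\}$. At step $t$, a *running-sum protocol* of dimension $d$ chooses a query $\varphi_t:\mathcal Z\to\{-1,0,1\}^d$, based on its seed and the earlier reports. A fresh batch is drawn, and the protocol receives a worst-case report $\widehat S_t$ satisfying
$$\Big\|\widehat S_t-\sum_{t'\le t}\sum_{i=1}^b\varphi_{t'}(z_{t',i})\Big\|_\infty\le\Delta. \tag{1}$$

SumCode simulates a $(Q,k)$-learner in four stages.

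1. *Isolation:* A random selector keeps so few examples that each batch contributes at most one distinct point.
2. *Encoding:* The $k$ requested bits of that point choose a column of a matrix $C_t\in\{-1,0,1\}^{d\times 2^k}$. The column is added to the running sum.
3. *Decoding:* The reports determine the transmitted bits at all but a few steps. The number of exceptions does not grow with the length of the transmission.
4. *Validation:* The rounding can choose the exceptional steps. We therefore run many copies of the learner and keep the best output.

---

**Algorithm 1: SumCode.** The parameters are set in Appendix A.2.

1. Start $R$ independent copies of the learner. Let $b'$ be the power of two in $[b,2b)$.
2. **For** each round $q=1,\dots,Q$:
   - Divide the next $L=RB$ steps into $R$ blocks of length $B$, one for each copy.
   - At step $t\in[L]$, draw a pairwise independent selector $\chi_t:\mathcal Z\to\{0,1\}$ with $\Pr[\chi_t(z)=1]=\theta$, and a uniform index $j_t\in[b']$.
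   - Submit $z\mapsto\chi_t(z)\,C_t[\psi(z)]$. Here $\psi$ is the current query of the block's copy, and $C_t[u]$ is column $u$ of $C_t$.
   - At the end of the round, decode a multiplicity $a_t$ for each step, and a symbol $u_t$ if $a_t>0$.
   - Answer each copy with $u_t$ for the first step of its block with $a_t\ge j_t$. If there is none, answer $0^k$.
3. Spend $B'$ steps per copy estimating the risk of its output.
4. Return the output with the smallest estimate.

---

### 4.2 Main Theoretical Results

We work under the following assumptions.

**Assumption 1 (Precision).** The number $1/\rho$ is a positive integer.

**Assumption 2 (Per-Example Gradient Norm).** We have $\|\phi_w(z)\|_2\le G$ for every $z\in\mathcal Z$ and every iterate $w$ of a valid run on any data.

Assumption 1 includes the usual choice of a power of $1/2$. Assumption 2 only names a parameter, since it always holds with $G=\sqrt p$. Both directions of our equivalence start from the next lemma.

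**Lemma 1 (Bounded Running Error).** *Vectors $g_1,\dots,g_T\in\rho\mathbb Z^p$ are valid roundings if and only if $\|\sum_{t'\le t}(v_{t'}-g_{t'})\|_\infty\le3\rho/4$ for every $t$.*

**1) From Bit-Constrained Learners to EF-SGD:** We first show what error feedback makes possible.

**Theorem 1 (Achievability).** *Let $b\ge1$ and $\delta\in(0,1/2)$, and let Assumption 1 hold. For every $(Q,k)$-learner $\mathcal B$, there is an EF-SGD method $\mathcal A$ with batch size $b$, precision $\rho$ and $T,p\le\mathrm{poly}(Q,k,b,1/\rho,1/\delta)$ such that*
$$\mathrm{err}(\mathcal A,D)\le\mathrm{err}(\mathcal B,D)+\delta\quad\text{for every }D.$$
*The method can be chosen to have either one of the following properties.*

*(a) It satisfies Assumption 2 with $G^2\le C\max\{1,b\rho\}^2\,\big(k+\ln(Qb/\delta)\big)$.*

*(b) Its initialization, model and gradients are computable in time polynomial in $n$, the parameters above, and the time needed to run $\mathcal B$ and to evaluate its queries and its predictor.*

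Taking $k=n+1$ answers our first question.

**Corollary 1 (Universality).** *For all polynomially bounded positive integers $b(n)$ and $1/\rho(n)$, EF-SGD learns every problem in $\mathsf{PAC}$. If the problem has a polynomial-time learner, the model can be taken to be polynomial-time computable.*

**Remark 1 (Comparison with Memoryless Rounding).** Take $\rho=1$ and $b=n^{100}$. Every transmitted coordinate then lies in $\{-2,\dots,2\}$. Without error feedback, no polynomial-size method learns parities, by [1, Theorem 1c] and Fact 2. With error feedback, parities are learnable in polynomial time. Storing the residual therefore enlarges the class of learnable problems.

**2) From EF-SGD to Bit-Constrained Learners:** We next show that no model extracts substantially more from an example than SumCode does.

**Theorem 2 (Converse).** *Let $\mathcal A$ be an EF-SGD method satisfying Assumption 2. Let $\delta\in(0,1/2)$, $\lambda=G^2/(b\rho)^2$ and $\Lambda=\ln(2npTb/\delta)$. There is a $(Q,k)$-learner $\mathcal B$ with $Q=\lceil(n+1)(Tb)^3/\delta^2\rceil$ such that*
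$$\mathrm{err}(\mathcal B,D)\le\mathrm{err}(\mathcal A,D)+\delta\quad\text{for every }D.$$
*One can take $k\le C(\lambda+\Lambda)$ if $b\rho\ge C\Lambda^2$, and $k\le C(1+\lambda)\Lambda$ in all cases.*

**Remark 2 (Scope of the Converse).** The proof uses only that the iterates and the output are functions of the seed and the past rounded gradients. It therefore also covers momentum and adaptive step sizes applied to the $g_t$. The rounding it constructs never looks at future batches. The learner $\mathcal B$ uses polynomially many examples, but we do not bound its running time.

**3) The Resulting Classification:** Let $\mathsf{EF}[b,\rho,G]$ be the class of problems learned by EF-SGD with the given parameter sequences.

**Corollary 2 (Learning Power of EF-SGD).** *Let Assumption 1 hold, with $b$ polynomially bounded, $b\rho=\omega(\log^2n)$ and $G\ge3$. There are absolute constants $c_1,\dots,c_4>0$ such that:*

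1. *If $\lambda=O(\log n)$, then $\mathsf{EF}[b,\rho,G]=\mathsf{SQ}$.*
2. *If $\lambda=\omega(\log n)$, then $\mathsf{SQ}\subsetneq\mathsf{BIT}[\lfloor c_1\lambda\rfloor]\subseteq\mathsf{EF}[b,\rho,G]\subseteq\mathsf{BIT}[\lceil c_2\lambda\rceil]$.*
3. *If $\lambda\le c_3n$, then parities are not in $\mathsf{EF}[b,\rho,G]$. If $\lambda\ge c_4n$, then $\mathsf{EF}[b,\rho,G]=\mathsf{PAC}$.*

**Remark 3 (Model Size).** Since one can always take $G=\sqrt p$, SQ lower bounds remain valid in this regime for models with $O((b\rho)^2\log n)$ parameters. Learning parities requires $\Omega((b\rho)^2n)$ parameters.

### 4.3 Proof of the Main Results

*Proof Sketch for Theorem 1.* By Lemma 1, the parameters reveal every prefix sum of the gradients with the same accuracy. Suppose two message sequences fit the same reports and differ at $s$ or more steps, where $s\approx\Delta^2$. Consider the prefix ending at their $s$-th difference. Under a random code, each coordinate separates the two prefixes with probability at least $1/2$. The number of possible differences is only $\exp(O(s(k+\ln(Lb))))$. Hence $O(\Delta^2(k+\ln(Lb)))$ coordinates rule them all out. The few remaining decoding errors affect few copies, and validation finds a good output.

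*Proof Sketch for Theorem 2.* We construct a valid rounding under which training on real examples coincides with training on synthetic ones. The rounding keeps a hidden random residual. It adds the gradient of a real example, then resamples the pair (residual, example) conditionally on their sum. If the inputs follow a reference distribution $\mu$, this preserves the law of the residual. The same bounded noise thus masks every example without accumulating.

The reference $\mu$ must resemble $D$ when viewed through this noise. Given a prior on $D$, we request noisy gradients until another one would reveal almost nothing about a fresh training set, and take the posterior mean of $D$. Each request costs $O(\lambda+\Lambda)$ bits. The minimax theorem then removes the prior.

## 5 Conclusion

We characterized SGD with error feedback under worst-case rounding. For $b\rho\gg\log^2n$, it has the power of reading $\Theta(G^2/(b\rho)^2)$ bits from each example. Large batches and low precision alone do not confine it to statistical queries.

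As in earlier universality results, our models are built for the simulation and are not standard architectures. The sharp equivalence counts examples, steps and parameters, while the polynomial-time simulation uses a larger gradient norm. Two questions remain: whether the optimal norm can be attained with efficient decoding, and what the exact dependence is when $b\rho=O(\log^2n)$.

## A Appendix: Proofs

### A.1 Proofs of the Basic Lemmas

*Proof of Lemma 1.* Validity at step $t$ says that $\|e_t\|_\infty\le3\rho/4$. Summing the recursion for the residual gives $e_t=\sum_{t'\le t}(v_{t'}-g_{t'})$. ∎

**Lemma 2 (Compilation).** *A running-sum protocol of dimension $d$ and length $T_0$ can be implemented by EF-SGD with $G^2\le4d+1$ and $T,p=O(dT_0^2/\rho)$. Every valid run returns the protocol's output for some reports satisfying (1). The computational overhead is polynomial.*

*Proof.* Take $\gamma=1$ and an integer vector $w_0$. All iterates then lie in $\rho\mathbb Z^p$. We may prescribe any value $F(u,x)$ and any gradient $F'(u,x)$ at each lattice point $u$ by setting
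$$f_w(x)=\sum_{u\in\rho\mathbb Z^p}\Omega\Big(\frac{w-u}{\rho}\Big)\big(F(u,x)+\langle F'(u,x),w-u\rangle\big).$$
Here $\Omega$ is a product of continuously differentiable piecewise polynomial bumps. It equals $1$ near the origin and is supported in $(-1/2,1/2)^p$, so at most one summand is nonzero.

During training we prescribe $F=2$, and the loss gradient is $(2-y)F'$. Let $\alpha(x)\in\{-1,0,1\}$. Prescribing $\alpha(x)$ in a coordinate gives the clipped gradient $\alpha(x)$. Prescribing $\alpha(x)/2$ gives $(1-y/2)\alpha(x)$.

Suppose a coordinate's gradient is, at every step, an integer that does not depend on the example. That coordinate is updated exactly and keeps zero residual, because the only point of $\rho\mathbb Z$ within $3\rho/4$ of an integer is the integer itself. We use such coordinates for a clock, for the seed (stored as an integer), and for one-bit memory cells. We also use $4d$ *registers*, initialized to zero. The clock determines which of the following steps is performed.

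*Query step.* The seed and the cells determine the next query. For each coordinate $\varphi$ of that query, four registers receive the gradients
$$\varphi(x,0),\qquad(1-y/2)\varphi(x,0),\qquad\varphi(x,1),\qquad(1-y/2)\varphi(x,1).$$
Their linear combination with coefficients $(-1,2,2,-2)$ equals $\varphi(x,y)$.

*Copy steps.* After each query step we copy the registers into cells. Let $J=(T_0+1)/\rho$. For each register and each integer $i\in(-J,J]$, one step writes into a fresh cell whether the negated register is at least $i\rho$.

The registers receive zero gradient during these steps. So a register's exact running gradient sum $\Sigma\in[-T_0,T_0]$ stays fixed. By Lemma 1, the negated register stays in $\rho\mathbb Z\cap[\Sigma-3\rho/4,\Sigma+3\rho/4]$. Let $i_-\rho$ and $i_+\rho$ be the extreme points of this set. The written bit is $1$ for $i\le i_-$ and $0$ for $i>i_+$. Hence $\rho\cdot(\text{number of ones}-J)$ is within $3\rho/4$ of $\Sigma$.

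Combining the four copied values and multiplying by $b$ gives a report with error at most $7\cdot3b\rho/4\le\Delta$. When the clock reaches $T=T_0(1+8dJ)$, we prescribe $F$ to be the protocol's output and $F'=0$. Every prescribed gradient has at most $4d+1$ nonzero entries, so $G^2\le4d+1$. ∎

A *message* is a vector in $\mathbb Z^{2^k}$ that is either zero or $a\mathbf 1_u$, where $a\in[b]$ and $\mathbf 1_u$ is the standard basis vector of $u\in\{0,1\}^k$.

**Lemma 3 (Codes for Running Sums).** *There are matrices $C_1,\dots,C_L\in\{-1,0,1\}^{d\times2^k}$ and a decoder with the following property. For any messages $m_1,\dots,m_L$, given all prefix sums $\sum_{t'\le t}C_{t'}m_{t'}$ to accuracy $2\Delta$ in $\ell_\infty$, the decoder recovers all but at most $s$ messages. One can take either*

*(a) $s=\lceil4(8\Delta+1)^2\rceil$ and $d=O\big(\Delta^2(k+\ln(Lb))\big)$; or*

*(b) $s=\lceil16(k+1)\Delta^2\rceil$ and $d\le2(k+1)L$, with polynomial-time encoding and decoding.*

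*Proof.* (a) Fill the matrices with independent uniform signs. Fix a sequence $(m_t-m_t')_{t\le L}$ of differences of messages with exactly $s$ nonzero terms. Each coordinate of $\sum_tC_t(m_t-m'_t)$ is a sum of at least $s$ nonzero integers with independent random signs. By the Littlewood–Offord inequality [9], such a sum takes any given value with probability at most $s^{-1/2}$. It therefore lies in $[-4\Delta,4\Delta]$ with probability at most $(8\Delta+1)/\sqrt s\le1/2$.

The $d$ coordinates are independent, and there are at most $(L(1+b2^k)^2)^s$ such sequences. Let $d$ be the least integer exceeding $s\log_2(L(1+b2^k)^2)$. By the union bound, some choice of matrices satisfies
$$\Big\|\sum_tC_t(m_t-m'_t)\Big\|_\infty>4\Delta\quad\text{whenever exactly $s$ differences are nonzero.}\tag{2}$$

The decoder returns any message sequence consistent with its input, and zeros if there is none. Suppose its answer differs from the truth at $s$ or more steps. Up to the $s$-th such step, the two prefix sums are both within $2\Delta$ of the same vector. Applying (2) to the truncated sequences gives a contradiction.

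(b) Let $L'$ be the power of two in $[L,2L)$, and let $\mathsf h_1,\dots,\mathsf h_{L'}$ be the rows of the Hadamard matrix of order $L'$. Set $C_t[u]=(1,u)\otimes\mathsf h_t$. Each of the $k+1$ blocks of the final sum has the form $\sum_t\alpha_t\mathsf h_t$ with integer coefficients. The coefficients of $\mathsf h_t$ in these blocks determine $m_t$.

Estimate $\alpha_t$ by the inner product of the reported block with $\mathsf h_t/L'$. By Parseval's identity, the squared errors in a block sum to at most $4\Delta^2$. Rounding to the nearest integer is therefore wrong for at most $16\Delta^2$ indices per block. ∎

### A.2 Proof of Theorem 1

Let $\eta=\delta/9$ and $\varepsilon=\mathrm{err}(\mathcal B,D)$. Take $s$ from either part of Lemma 3, noting that it does not depend on $L$. Set
$$R=\Big\lceil\frac{2Qs}{\eta}+\frac4{\eta^2}\Big\rceil,\qquad\nu=\Big\lceil\ln\frac{RQ}\eta\Big\rceil,\qquad B'=\Big\lceil\frac{12}{\eta^2}\ln\frac{2^{kQ+1}R}{\eta}\Big\rceil.$$
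Let $\theta$ be the largest power of $1/2$ that is at most $\eta/(RQb^2\nu)$, and let $B=2\nu/\theta$. Each selector is the indicator that a uniformly random affine map $\mathbb F_2^{n+1}\to\mathbb F_2^{\log_2(1/\theta)}$ vanishes.

We identify four bad events, each of probability at most $\eta$. None depends on the reports.

**Isolation.** The first bad event is that some step selects two distinct points of its batch. By pairwise independence, its probability is at most $RQB\cdot b^2\theta^2/2\le\eta$.

At each step, list the selected batch entries in order, with repetitions. Define the step's *draw* to be the $j_t$-th entry, if it exists. The draw equals a given $z$ with probability
$$\frac{\mathbb E[\text{number of selected entries equal to }z]}{b'}=\frac{\theta b}{b'}D(z).$$
Thus a draw exists with probability at least $\theta/2$, and its conditional law is exactly $D$. The second bad event is that some block has no draw. Its probability is at most $RQe^{-\theta B/2}\le\eta$.

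**Ideal runs.** Assign to each block its first draw, or an independent example from $D$ if it has none. These examples are i.i.d. from $D$. Running each copy on the examples assigned to its blocks gives i.i.d. *ideal outputs* of mean risk $\varepsilon\le1/2$.

By Markov's inequality, each ideal output has risk at most $\varepsilon+\eta$ with probability at least $\eta/(\varepsilon+\eta)\ge\eta$. The number of such outputs is binomial with mean at least $2Qs+4/\eta$. The third bad event is that this number is at most $Qs$. By Chebyshev's inequality, its probability is at most $\eta$.

**Decoding.** Suppose none of these three events occurs. Each step then adds $C_tm_t$ to the running sum, for a message $m_t$. Subtracting the report from the start of a round gives all prefix sums of that round to accuracy $2\Delta$.

By Lemma 3, at most $s$ blocks per round contain a decoding error. In every other block, the copy receives its query evaluated at the block's first draw. Hence all but at most $Qs$ copies follow their ideal runs. In particular, some actual output has risk at most $\varepsilon+\eta$.

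**Validation.** Let $\Gamma$ be the least power of two that is at least $1/\eta$. To evaluate a predictor $h$, each of $B'$ steps draws $\zeta$ uniformly from $\{1/\Gamma,2/\Gamma,\dots,1\}$ and queries $\mathbf 1\{\ell(h,z)\ge\zeta\}$ in the first coordinate. For fixed $h$, the batch averages are i.i.d. in $[0,1]$, and their mean is within $\eta$ of $\mathcal L_D(h)$.

Given its seed, a copy has at most $2^{kQ}$ possible outputs. The fourth bad event is that, for some copy and some possible output, the average over that copy's $B'$ steps deviates from its mean by more than $\eta$. By Hoeffding's inequality, its probability is at most $2^{kQ+1}Re^{-2B'\eta^2}\le\eta$.

The reports give each such average to accuracy $2\Delta/(bB')\le12/B'\le\eta$. Outside the four bad events, every risk estimate is therefore accurate to $3\eta$. The selected output then has risk at most $\varepsilon+7\eta$, whatever the reports. Since risks are at most $1/2$, the expected worst-case risk is at most $\varepsilon+7\eta+4\eta/2=\varepsilon+\delta$.

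Finally, apply Lemma 2. With the code of Lemma 3(a), we have $s=O(b^2)$ and $L=\mathrm{poly}(Q,b,1/\delta)$, so $G^2\le4d+1$ gives part (a). With the code of Lemma 3(b), every operation takes polynomial time, which gives part (b). ∎

### A.3 Auxiliary Lemmas for Theorem 2

Put $a=b\rho/8$ and $\mathcal V=\{v\in[-1,1]^p:\|v\|_2\le G\}$.

**Lemma 4 (Residual Distribution).** *Let $\beta\in(0,1/2)$ and $\kappa=\ln(16p/\beta)$. There are a density $K$ on $\mathbb R^p$ and a number $M\ge1$ such that $H\sim K$ satisfies*
$$\Pr[\|H\|_\infty>a]\le\beta,\qquad\Pr[K(H)>M\,K(H+v)]\le\beta\quad\text{for all }v\in\mathcal V.\tag{3}$$
*One can take $\ln M\le C(1+\lambda)\kappa$ in all cases, and $\ln M\le C(\lambda+\kappa)$ if $a\ge8\kappa^2$.*

*Proof.* For the general bound, take $K=\mathcal N(0,\sigma^2I)$ with $\sigma^2=a^2/(2\kappa)$. The first condition follows from the Gaussian tail bound and a union bound. Also,
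$$\mathbb E[K(H)/K(H+v)]=e^{\|v\|_2^2/\sigma^2}\le e^{128\lambda\kappa}.$$
Markov's inequality gives the second condition with $M=e^{128\lambda\kappa}/\beta$.

Now suppose $a\ge8\kappa^2$. Let $V(t)=1/(1-t^2)$ on $(-1,1)$. Take $H=a(t_1,\dots,t_p)$, where the $t_j$ are independent with density proportional to $e^{-V}$. The first condition holds surely. The normalizing constant is at least $e^{-4/3}$. Hence $\Pr[V(t_j)>\kappa]\le8e^{-\kappa}$, and each fixed moment of $V(t_j)$ is an absolute constant.

Fix $j$, and put $t=t_j$ and $\tau=v_j/a$, so that $|\tau|\le1/(8\kappa^2)$. Suppose $V(t)\le\kappa$. Every $t'$ between $t$ and $t+\tau$ then satisfies
$$1-t'^2\ge1-t^2-3|\tau|\ge(1-t^2)/2,$$
so $V(t')\le2V(t)$. We have $V'=2tV^2$ and $V''=2V^2+8t^2V^3\le10V^3$. Taylor's theorem gives
$$V(t+\tau)-V(t)\le X:=\tau V'(t)+40\tau^2V(t)^3,\qquad|X|\le\tfrac14+\tfrac58<1.$$

The function $V'$ is odd, so $\mathbb E[\mathbf 1\{V(t)\le\kappa\}V'(t)]=0$. Using $e^X\le1+X+X^2$ and the moment bounds, we obtain
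$$\mathbb E\big[\mathbf 1\{V(t)\le\kappa\}\,e^{V(t+\tau)-V(t)}\big]\le1+C_0\tau^2$$
for an absolute constant $C_0$. Multiplying over the coordinates gives
$$\mathbb E\Big[\mathbf 1\{\max_jV(t_j)\le\kappa\}\,\frac{K(H)}{K(H+v)}\Big]\le e^{C_0G^2/a^2}=e^{64C_0\lambda}.$$
Take $M=2e^{64C_0\lambda}/\beta$. By Markov's inequality, the second probability in (3) is at most $\beta/2+8pe^{-\kappa}=\beta$. ∎

A *noisy query* specifies $\phi:\mathcal Z\to\mathcal V$ and returns $\phi(z)+H$, for fresh independent $z\sim D$ and $H\sim K$.

**Lemma 5 (Bit Cost of a Noisy Query).** *If $2^k\ge2M\ln(1/\beta)$, one $k$-bit query simulates a noisy query to total variation distance $2\beta$.*

*Proof.* The learner draws independent $Y_1,\dots,Y_{2^k}\sim K$ and uniform $\zeta_1,\dots,\zeta_{2^k}\in[0,1]$. It defines $\psi(z)$ as the first index $j$ with
$$\zeta_j\le\frac{K(Y_j-\phi(z))}{M\,K(Y_j)},$$
or as $1$ if there is none. It returns $Y_{\psi(z)}$.

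Fix $z$, and let $v=\phi(z)$. By (3), the function $\min\{K(\cdot-v),MK\}$ has integral $\alpha\ge1-\beta$. Each index is accepted with probability $\alpha/M$, so all are rejected with probability at most $\beta$. An accepted point has density $\min\{K(\cdot-v),MK\}/\alpha$. This density and $K(\cdot-v)$ both dominate a function of mass $\alpha$, so their distance is at most $\beta$. ∎

Let $N=Tb$. Write $h(\xi,z'_{1:N})$ for the output of $\mathcal A$ with seed $\xi$ on the examples $z'_1,\dots,z'_N$, when it always rounds to a nearest lattice point and breaks ties by a fixed rule. Let $\phi_i:\mathcal Z\to\mathcal V$ be the gradient map applied to the $i$-th example in this run. It depends only on $\xi$ and $z'_{1:i-1}$.

Fix a distribution $\mu$ on $\mathcal Z$. Given inputs $z_1,\dots,z_N$, draw $\xi$ and $H_0\sim K$ independently. For $i=1,\dots,N$, set
$$U_i=H_{i-1}+\phi_i(z_i),\qquad\Pr[z_i'=z]\propto\mu(z)\,K(U_i-\phi_i(z)),\qquad H_i=U_i-\phi_i(z_i').\tag{4}$$
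The draw of $z'_i$ uses fresh randomness. If all its weights vanish, let $z_i'$ be a fixed element of $\mathcal Z$.

**Lemma 6 (Residual Coupling).**

*(a) If $\|H_i\|_\infty\le a$ for all $0\le i\le N$, then $h(\xi,z'_{1:N})$ is the output of a valid run of $\mathcal A$ with seed $\xi$ on the inputs $z_{1:N}$.*

*(b) If $z_1,\dots,z_j$ are i.i.d. from $\mu$, then $\xi,z'_1,\dots,z'_j,H_j$ are independent, with $z'_i\sim\mu$ and $H_j\sim K$.*

*Proof.* (a) Let $g_t$ and $v'_t$ be the rounded and unrounded gradients of the run on $z'_{1:N}$. Let $v_t$ be the batch gradient of the inputs at the same iterate. By (4),
$$\sum_{t'\le t}(v_{t'}-v'_{t'})=\frac{H_{tb}-H_0}{b},$$
whose $\ell_\infty$ norm is at most $\rho/4$. Nearest rounding gives $\|\sum_{t'\le t}(v'_{t'}-g_{t'})\|_\infty\le\rho/2$. By Lemma 1, the same vectors $g_t$ are valid for the inputs.

(b) We use induction on $j$, the case $j=0$ being immediate. Condition on $\xi$ and $z'_{1:j-1}$, which fixes $\phi_j$. The pair $(H_{j-1},z_j)$ has law $K\otimes\mu$, so $(U_j,z_j)$ has density $\mu(z)K(u-\phi_j(z))$. Rule (4) draws $z'_j$ from the conditional law of $z_j$ given $U_j$. Hence $(U_j,z'_j)$ has the same law as $(U_j,z_j)$, and $(H_j,z'_j)$ has law $K\otimes\mu$. ∎

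### A.4 Proof of Theorem 2

Set $\beta=\delta/(4Q)$, and take $K$, $M$ and the least admissible $k$ from Lemmas 4 and 5. Since $\kappa=O(\Lambda)$, this $k$ satisfies the stated bounds. We first treat the case where $D$ is drawn from a known, finitely supported prior $\pi$.

**Step 1: A learner with noisy queries.** Let $\mathcal F_0$ be the empty history. For $q=1,\dots,Q$, do the following.

- Compute the posterior mean $\mu_q=\mathbb E[D\mid\mathcal F_{q-1}]$.
- Run $\mathcal A$ with nearest rounding, a fresh seed, and $N$ examples sampled independently from $\mu_q$.
- Choose $\Phi_q$ uniformly from the maps $\phi_1,\dots,\phi_N$ of that run.
- Ask the noisy query $\Phi_q$, receive $Y_q$, and set $\mathcal F_q=(\mathcal F_{q-1},\Phi_q,Y_q)$.

Finally, choose $q\in[Q]$ uniformly. Output $h(\xi,z'_{1:N})$ for a fresh seed $\xi$ and $z'_{1:N}\sim\mu_q^N$. Call this learner $\mathcal B_\pi$. On impossible histories, define the posterior mean arbitrarily.

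**Step 2: A typical query carries little information.** Let $W\sim D^N$ be conditionally independent of the procedure given $D$. Define the conditional mutual information
$$I_q=I(Y_q;W\mid\mathcal F_{q-1},\Phi_q),$$
measured in nats. Given $\mathcal F_{q-1}$, the query $\Phi_q$ is independent of $(D,W)$. The chain rule therefore gives
$$\sum_{q=1}^QI_q=I(\mathcal F_Q;W)\le\ln|\mathcal Z|^N\le N(n+1).\tag{5}$$

Let $d(\mathcal F_{q-1},\phi)$ be the total variation distance between the joint law of $(\phi(z)+H,W)$ and the product of its marginals. Here $D$ follows its posterior given $\mathcal F_{q-1}$, the examples $(z,W)$ follow $D^{N+1}$, and $H\sim K$ is independent. Pinsker's and Jensen's inequalities give
$$\mathbb E\,d(\mathcal F_{q-1},\Phi_q)\le\sqrt{I_q/2}.\tag{6}$$

**Step 3: Replacing the inputs one at a time.** Fix $q$, condition on $\mathcal F=\mathcal F_{q-1}$, and run (4) with $\mu=\mu_q$. For $0\le j\le N$, define *hybrid $j$* as follows. Draw $D$ from its posterior, draw $z_1,\dots,z_j$ i.i.d. from $\mu$, and draw $z_{j+1},\dots,z_{N+1}$ i.i.d. from $D$. The last example is a test point. Write $\mathbb E_j$ for expectation in this hybrid, and set
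$$\Psi_j=\mathbf 1\{\|H_i\|_\infty\le a\text{ for all }j\le i\le N\}\cdot\ell\big(h(\xi,z'_{1:N}),z_{N+1}\big)\in[0,\tfrac12].$$

In hybrid $0$, all inputs come from $D$, and the test point is independent of the run given $D$. Lemma 6(a) yields
$$\mathbb E_0\Psi_0\le\mathbb E[\mathrm{err}(\mathcal A,D)\mid\mathcal F].\tag{7}$$

In hybrid $N$, Lemma 6(b) shows that $H_N\sim K$ and that $z'_{1:N}\sim\mu^N$, independently of $\xi$ and $D$. Let $r_q(\mathcal F)$ be the conditional expected risk of $\mathcal B_\pi$ when it chooses the index $q$. By (3),
$$r_q(\mathcal F)\le\mathbb E_N\Psi_N+\beta/2.\tag{8}$$

Now compare hybrids $j-1$ and $j$. In both, the first $j-1$ steps of (4) use only $\mu$ and fresh randomness, so they are independent of $D$ and of the later inputs. By Lemma 6(b), $P_j=(\xi,z'_{1:j-1})$ consists of a seed and i.i.d. examples from $\mu$. Moreover, $H_{j-1}\sim K$ is independent of $P_j$.

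Condition on $P_j$, which fixes $\phi_j$. In both hybrids, $\Psi_j$ is the same randomized function of the pair $(U_j,z_{j+1:N+1})$. The law of this pair is as follows.

- In hybrid $j-1$, we have $U_j=\phi_j(z_j)+H_{j-1}$, where $z_j$ comes from the same $D$ as the later examples.
- In hybrid $j$, the variable $U_j$ is independent of the later examples. Its marginal law is unchanged, because $\mu=\mathbb E[D\mid\mathcal F]$.

The second law is thus the product of the marginals of the first. There are at most $N$ later examples, so the distance between the two laws is at most $d(\mathcal F,\phi_j)$.

In addition, $\Psi_j=\Psi_{j-1}$ unless $\|H_{j-1}\|_\infty>a$, which has probability at most $\beta$ in hybrid $j-1$. Therefore
$$\mathbb E_j\Psi_j\le\mathbb E_{j-1}\Psi_{j-1}+\tfrac12\,\mathbb E[d(\mathcal F,\phi_j)\mid\mathcal F]+\tfrac\beta2.\tag{9}$$

For uniform $j\in[N]$, the map $\phi_j$ in (9) has the conditional law of $\Phi_q$. Sum (9) over $j$, combine with (7) and (8), and average over $\mathcal F$ and $q$. By (5), (6) and Jensen's inequality,
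$$\mathbb E_{D\sim\pi}\big[\mathrm{err}(\mathcal B_\pi,D)-\mathrm{err}(\mathcal A,D)\big]\le\frac N2\sqrt{\frac{N(n+1)}{2Q}}+\frac{(N+1)\beta}2\le\frac\delta2+\frac\delta4.$$

**Step 4: Passing to bits and removing the prior.** Replace each noisy query by a $k$-bit query, using Lemma 5. This changes the expected risk by at most $\frac12\cdot2\beta Q=\delta/4$.

The resulting learner outputs predictors from the finite set $\mathcal H$ of all possible $h(\xi,z'_{1:N})$. It is therefore a mixture of deterministic $(Q,k)$-learners with outputs in $\mathcal H$. These deterministic learners form a finite set $\mathfrak B$ that does not depend on $\pi$.

We have shown that, for every finitely supported $\pi$, some member of $\mathfrak B$ has average excess error at most $\delta$. By the minimax theorem, for every finite set of distributions, some mixture over $\mathfrak B$ has excess error at most $\delta$ on each of them. For each $D$, the mixtures with excess error at most $\delta$ form a closed subset of a compact simplex. These subsets have the finite intersection property, so one mixture works for every $D$. ∎

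### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* A PAC learner using $Q$ examples is a $(Q,n+1)$-learner. Apply Theorem 1(b) with an inverse polynomial $\delta$. ∎

*Proof of Corollary 2.* Take $\delta$ inverse polynomial in both theorems. Their logarithmic terms are then $O(\log n)$, and $b\rho\ge C\Lambda^2$ for all large $n$.

1. Theorem 2 gives $k=O(\log n)$, so Fact 1 gives $\mathsf{EF}[b,\rho,G]\subseteq\mathsf{SQ}$. Conversely, consider an SQ learner with $Q$ queries of tolerance $\tau$, and round its answers to a grid of mesh $\tau/2$. Given its seed, it can ask at most $Q(C/\tau)^Q$ different queries. After rescaling these queries to $[0,1]$, the validation procedure of Appendix A.2 estimates their means to accuracy $\tau/4$ in polynomially many steps each, with a union bound over all of them. It uses $d=1$, so Lemma 2 gives $G^2\le5$.

2. Since $\lambda=\omega(\log n)$, the two inclusions involving $\mathsf{EF}$ follow from Theorems 1(a) and 2. In Theorem 1(a), we replace $k$ by $\min\{k,n+1\}$. For strictness, consider parities of the first $m=\min\{n,\lfloor c_1\lambda\rfloor-1\}$ uniform bits. Reading these bits and the label allows Gaussian elimination, so the problem is in $\mathsf{BIT}[\lfloor c_1\lambda\rfloor]$. Since $m=\omega(\log n)$, Fact 2 excludes it from $\mathsf{SQ}$.

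3. Suppose $\lambda\le c_3n$ and parities are learnable. Theorem 2 and Fact 1 give an SQ learner with $2^{O(c_3n)}\mathrm{poly}(n)$ queries and inverse tolerance. For small enough $c_3$, this contradicts Fact 2. If $\lambda\ge c_4n$ with $c_4$ large enough, then $\lfloor c_1\lambda\rfloor\ge n+1$, and part 2 gives $\mathsf{EF}[b,\rho,G]=\mathsf{PAC}$. ∎
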